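# Learning Optimal Commitment by Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender in a Stackelberg security game can learn how to deploy her resources by trying out strategies and seeing which target is attacked. Blum, Haghtalab, and Procaccia proved that polynomially many such queries suffice to find a nearly optimal strategy. Their proof and its later improvements search a continuous space and must control the resulting errors. We give an elementary proof that has no error terms. The algorithm sorts a finite list of candidate strategies in $n$ ways, one for each target, and every query removes a $1/n$ fraction of the list. It is deterministic, needs no assumption on the size of the best-response regions, and finds an exactly optimal strategy with $O(nL)$ queries, where $L$ is the representation length of the game.

## 1 Introduction

In a Stackelberg security game, a *defender* randomizes the placement of her resources over $n$ targets, and an *attacker* who knows the distribution strikes the target he likes best. The right distribution depends on the attacker's payoffs, which the defender rarely knows. Letchford, Conitzer, and Munagala [8] proposed that she learn it from *best-response queries*, in which she plays a strategy and observes the attack.

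Blum, Haghtalab, and Procaccia [3] showed that the number of queries can be polynomial in $n$ and the representation length $L$, even when the defender has exponentially many pure strategies. They assume that every nonempty best-response region contains a ball of radius $2^{-L}$. Their main theorem states that an $\epsilon$-optimal strategy can then be found, with probability $1-\delta$, using $O(n^{6.5}(\log\frac{n}{\epsilon\delta}+L))$ queries. The proof combines convex optimization from membership queries [11] with nested polytopes and a rounding procedure. Peng et al. [10] later gave an algorithm with cubic dependence on $n$.

The closest work to ours, and the simplest earlier proof that we know of, is by Haghtalab, Lykouris, Nietert, and Wei [5]. They observed that a single strategy is optimal in all best-response regions at once. Their algorithm, CLINCH, approximates it with $\widetilde O(n)$ queries, where the notation hides logarithms of the accuracy and of regularity parameters. CLINCH is a cutting-plane method. It queries centroids, measures progress with Grünbaum's inequality, and freezes coordinates in which the search region has become thin. It then removes excess coverage by binary search and perturbs the result to induce the desired attack.

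**Our approach and results.** We prove the theorem of [3] in a stronger form, using a different algorithm: $O(nL)$ deterministic queries find an exactly optimal strategy, without the ball assumption. The proof uses no outside results and has three ingredients.

- We search for the same strategy as Haghtalab et al. [5, Proposition 3.5]: the least coverage that holds the attacker to his minimax payoff. The link between optimal commitment and minimax play goes back to Korzhyk et al. [7]. We prove what we need in a few lines.

- We define $n$ linear orders on strategies so that an attack on target $t$ places the query at or below this optimum in the $t$-th order. The orders are designed so that the optimum can be discarded *only by being queried*. This is why no rounding, cleanup, or perturbation is needed.

- We choose queries from a finite list by the pigeonhole principle, in place of a volume argument. The counting step is the one behind the strong centerpoints of Ashok and Govindarajan [2]. Shrinking a finite list by a fixed fraction is the idea of the halving algorithm [1, 9], and Chen, Li, and Yannakakis [4] use it to find fixed points with few queries.

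Our contribution is the second ingredient, and the observation that with it the other two give the whole theorem.

## 2 Preliminaries

We use the model of [3]. The targets are $T=\{1,\dots,n\}$, with $n\ge 2$ (a game with one target needs no queries). A *pure strategy* assigns to each of the defender's resources one of its permitted *schedules*, a set of targets that the resource then covers. Every subset of a permitted schedule is permitted. A *strategy* is a distribution over pure strategies, and its *coverage vector* $\mathbf p\in[0,1]^n$ gives the probability that each target is covered. The set $\mathcal P$ of coverage vectors is the convex hull of finitely many points, so it is compact. We identify a vector in $\mathcal P$ with any strategy that implements it, and write $\mathbf q\preceq\mathbf p$ if $q_t\le p_t$ for all $t$.

An attack on $t$ pays $U_d(t,p_t)$ to the defender and $U_a(t,p_t)$ to the attacker. Both are affine in $p_t$, with values in $[-1,1]$. More coverage is strictly better for the defender and strictly worse for the attacker. The coefficients are rationals with denominator at most $a$, and the *representation length* is $L=n\log_2 n+n\log_2 a$.

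The attacker's payoff and his set of best responses are
$$
w(\mathbf p)=\max_{t\in T}U_a(t,p_t),\qquad B(\mathbf p)=\{t\in T: U_a(t,p_t)=w(\mathbf p)\}.
$$
Call $t$ *attackable* if $t\in B(\mathbf p)$ for some $\mathbf p\in\mathcal P$. The most that the defender can get from an attack on such a target is
$$
V_t=\max\{U_d(t,p_t):\mathbf p\in\mathcal P,\ t\in B(\mathbf p)\}.
$$
As in [3], ties go to the target that is best for the defender: the attacked target $b(\mathbf p)$ is a member of $B(\mathbf p)$ with the largest $V_t$. (Section 4.4 treats other rules.) A strategy $\mathbf p$ *earns* $U_d(b(\mathbf p),p_{b(\mathbf p)})$. It is *optimal* if no strategy earns more, and *$\epsilon$-optimal* if no strategy earns more than $\epsilon$ above it.

## 3 Problem Formulation and Technical Approach

As in [3], the defender knows $\mathcal P$, $U_d$, and $L$ (and hence $a$), but not $U_a$. A query submits some $\mathbf p\in\mathcal P$ and returns $b(\mathbf p)$. Only queries are counted.

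Since $U_d$ is known, a query reveals what the queried strategy earns. It is therefore enough to ensure that *some* query is optimal, and to return the best one at the end. To ensure this, we list one candidate strategy for every attacker utility function of the given representation length. We then query and discard candidates until none remain, and show that the candidate of the true attacker was among the queries.

## 4 Main Result

**Theorem 1.** *In every security game with $n$ targets and representation length $L$, Algorithm 1 returns an optimal defender strategy after at most $4nL+1$ best-response queries.*

The algorithm is deterministic and exact, so it meets the guarantee and query bound of [3, Theorem 1] for all $\epsilon,\delta\in(0,1)$ at once. Section 4.1 describes the strategy we seek, Section 4.2 explains how to choose a query, and Section 4.3 completes the proof.

### 4.1 Characteristics of the Optimal Strategy

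We begin with the standard fact that coverage can always be lowered.

**Lemma 1.** *If $\mathbf p\in\mathcal P$ and $\mathbf 0\preceq\mathbf q\preceq\mathbf p$, then $\mathbf q\in\mathcal P$.*

*Proof.* Draw a pure strategy from a distribution that implements $\mathbf p$. Independently, for each $t$ with $p_t>0$, remove $t$ from all assigned schedules with probability $1-q_t/p_t$. The schedules remain permitted, and each $t$ is now covered with probability $q_t$. $\square$

Let $w^*=\min_{\mathbf p\in\mathcal P}w(\mathbf p)$, which exists by compactness. Define the *least minimax strategy* $\mathbf x=\mathbf x(U_a)$ by
$$
x_t=\min\{z\in[0,1]: U_a(t,z)\le w^*\}.
$$
If $\mathbf p$ minimizes $w$, then $p_t$ belongs to the set on the right for every $t$. Thus $\mathbf x$ is well defined, and
$$
\mathbf x\preceq\mathbf p\quad\text{for every }\mathbf p\in\mathcal P\text{ with }w(\mathbf p)=w^*. \tag{1}
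$$
By Lemma 1, $\mathbf x\in\mathcal P$. Since $w(\mathbf x)\le w^*$ by construction, $w(\mathbf x)=w^*$.

**Lemma 2.** *Let $\mathbf p\in\mathcal P$ and $t\in B(\mathbf p)$. Then $t\in B(\mathbf x)$ and $p_t\le x_t$. Moreover, if $p_t=x_t$, then $\mathbf x\preceq\mathbf p$.*

*Proof.* We have
$$
U_a(t,p_t)=w(\mathbf p)\ge w^*\ge U_a(t,x_t).
$$
As $U_a(t,\cdot)$ is strictly decreasing, $p_t\le x_t$. If $p_t=x_t$, both inequalities are equalities, so $U_a(t,x_t)=w^*$, and $\mathbf x\preceq\mathbf p$ by (1). If $p_t<x_t$, then $x_t>0$, so continuity and the minimality of $x_t$ again give $U_a(t,x_t)=w^*$. In both cases $t\in B(\mathbf x)$. $\square$

### 4.2 Finding a Query

For each target $t$, define a linear order $\le_t$ on $\mathbb R^n$ by
$$
\mathbf p\le_t\mathbf q\iff (p_t,-p_1,\dots,-p_n)\le(q_t,-q_1,\dots,-q_n)\ \text{ lexicographically}.
$$
In words, a strategy ranks higher if it covers $t$ more, and ties favor less coverage elsewhere. These orders do not depend on $U_a$. For $t=b(\mathbf p)$, Lemma 2 says that either $p_t<x_t$, or $p_t=x_t$ and $-\mathbf p\preceq-\mathbf x$. Hence
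$$
\mathbf p\le_{b(\mathbf p)}\mathbf x\quad\text{for every }\mathbf p\in\mathcal P. \tag{2}
$$
So an attack on $t$ rules out everything that lies below the query in the order $\le_t$. Because the attacker chooses $t$, we want a query that is not too low in any of the orders.

**Lemma 3.** *Every finite nonempty $C\subseteq\mathbb R^n$ contains a point $\mathbf p$ such that, for every $t\in T$, at least $|C|/n$ points $\mathbf q\in C$ satisfy $\mathbf q\le_t\mathbf p$.*

*Proof.* For each $t$, number the points of $C$ as $1,\dots,|C|$ in increasing order of $\le_t$, and mark those whose number is less than $|C|/n$. Each of the $n$ orders marks fewer than $|C|/n$ points, so some point $\mathbf p$ is never marked. $\square$

### 4.3 The Algorithm

Let $\mathcal U$ be the set of all attacker utility functions allowed by Section 2 for the given $n$ and $a$. For each $U\in\mathcal U$, the defender can compute $\mathbf x(U)\in\mathcal P$ without any queries.

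---

**Algorithm 1** ELIMINATE

1. Set $C\leftarrow\{\mathbf x(U):U\in\mathcal U\}$.
2. While $C\neq\emptyset$:
   - (a) Choose $\mathbf p\in C$ as in Lemma 3.
   - (b) Query $t\leftarrow b(\mathbf p)$.
   - (c) Delete from $C$ every $\mathbf q$ with $\mathbf q\le_t\mathbf p$.
3. Return a queried strategy that earned the most.

---

**Theorem 1** (restated). *Algorithm 1 returns an optimal defender strategy after at most $4nL+1$ best-response queries.*

*Proof.* We first count the queries. A function in $\mathcal U$ has $2n$ coefficients. Each is a fraction in $[-2,2]$ with denominator at most $a$, and there are at most $a(4a+1)\le 5a^2$ such fractions. Since $n\ge2$,
$$
\ln|\mathcal U|\le 2n\ln 5+4n\ln a\le 4L.
$$
By Lemma 3, each query deletes at least a $1/n$ fraction of $C$. After $k$ queries, therefore,
$$
|C|\le(1-1/n)^k\,|\mathcal U|\le e^{4L-k/n}.
$$
This is less than $1$ when $k>4nL$, so $C$ is empty after at most $4nL+1$ queries.

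Next we show that $\mathbf x=\mathbf x(U_a)$, the candidate of the true attacker, is queried. It starts in $C$, so some query $\mathbf p$, with response $t$, deletes it. Then $\mathbf x\le_t\mathbf p$ by step 2(c), and $\mathbf p\le_t\mathbf x$ by (2). Hence $\mathbf p=\mathbf x$.

Finally, $\mathbf x$ is optimal. By Lemma 2 and the monotonicity of $U_d$, every attackable target $t$ lies in $B(\mathbf x)$ and has $V_t=U_d(t,x_t)$. By the tie-breaking rule, $\mathbf x$ earns the largest of the values $V_t$, and no strategy earns more. So step 3 returns an optimal strategy. $\square$

### 4.4 Other Tie-Breaking Rules

Only the last paragraph of the proof uses the tie-breaking rule. That paragraph also holds under the usual strong Stackelberg rule, which maximizes $U_d(t,p_t)$ over $t\in B(\mathbf p)$, because $U_d(t,x_t)=V_t$. If we restore the ball assumption of [3], any rule can be handled by the standard device of lowering one target's coverage slightly, which is also used in [5].

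**Corollary 1.** *Let $b$ be any function with $b(\mathbf p)\in B(\mathbf p)$, and suppose that every nonempty region $\{\mathbf p\in\mathcal P:b(\mathbf p)=t\}$ contains a ball of positive radius. For every $\epsilon\in(0,1]$, an $\epsilon$-optimal strategy can be found deterministically with $O(n^2L)$ queries.*

*Proof.* Run Algorithm 1, which still queries $\mathbf x$. For each of its queries, also query the $n$ vectors obtained by multiplying a single coordinate by $1-\epsilon/2$. These lie in $\mathcal P$ by Lemma 1. Return the best of all the queries.

Among the targets with nonempty regions, let $t$ maximize $U_d(t,x_t)$. By Lemma 2, $t\in B(\mathbf x)$, and no strategy earns more than $U_d(t,x_t)$. The region of $t$ contains a ball, and hence a point with $p_t>0$, so Lemma 2 also gives $x_t>0$. Multiplying $x_t$ by $1-\epsilon/2$ therefore makes $t$ the unique best response. Since $U_d(t,\cdot)$ has slope at most $2$, this query earns at least $U_d(t,x_t)-\epsilon$. $\square$

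## 5 Discussion

Linearity of the payoffs matters to Theorem 1 only because it lets us count the possible attackers. If the attacker's utility comes from any known family of $N$ functions, each continuous and strictly decreasing in coverage, the same proof finds an optimal strategy with at most $n\ln N+1$ queries.

Like the theorem of [3], our result concerns queries and not running time. Algorithm 1 lists $2^{O(L)}$ candidates and solves a linear program for each. The algorithm of [3] also has inefficient steps, and computing an optimal commitment is NP-hard even when the payoffs are known [6]. Still, enumeration is slow even in games where optimization over $\mathcal P$ is easy. The longer analysis of CLINCH [5] also gives things that ours does not: it allows infinite families of attackers and approximate best responses, and its query bound is better when the best-response regions are wide and moderate accuracy suffices. It would be interesting to obtain those guarantees by counting alone.
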